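# Regression on Residual Differences at Arbitrary Error Distributions: Consistency and Hodges–Lehmann Bounds

Claude

*Autonomous unpublished manuscript*

In this article we ask which high-breakdown estimators based on differences of residuals are consistent for every error distribution. The errors are independent of the carriers, which have finite second moments and put no mass on hyperplanes. We show that a generalized S-estimator has this property for all tuning constants if and only if $1-\rho$ is positive definite. The least quartile difference, biweight generalized S-, and least trimmed differences estimators are inconsistent at some finite normal mixtures. In contrast, minimizing the sum of the smallest quarter of the absolute differences is root-$n$ consistent at every error distribution. Its efficiency relative to least squares exceeds 51% at every square-integrable density with finite variance. A related two-stage estimator has maximal breakdown point, and its smallest efficiency over all error distributions with finite variance is exactly the Hodges–Lehmann value $108/125$.

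KEY WORDS: Breakdown point; Fisher consistency; Generalized S-estimator; Positive definite function; Relative efficiency.

## 1. INTRODUCTION

Rank regression with Wilcoxon scores (Jaeckel 1972) can be used without knowing the shape of the error density, because its efficiency relative to least squares (LS) is never below $108/125=86.4\%$ (Hodges and Lehmann 1956). But one leverage point can ruin it. High-breakdown methods resist leverage points, but their theory is tied more closely to a model. The MM-estimators of Yohai (1987) and the estimators of Gervini and Yohai (2002) are calibrated at Gaussian errors. The Fisher consistency theorem of Fasano, Maronna, Sued, and Yohai (2012) for S- and MM-estimators assumes a unimodal density. The high-breakdown rank estimator of Chang, McKean, Naranjo, and Sheather (1999) takes its weights from an initial high-breakdown fit.

Croux, Rousseeuw, and Hössjer (1994), henceforth CRH, proposed to minimize a robust scale of the differences $r_i-r_j$ of the residuals. Their main examples of such generalized S-estimators (GS-estimators) are the least quartile difference (LQD) and biweight GS-estimators. One of their arguments for the class is that differences of errors are always symmetric. The limit theory (Hössjer, Croux, and Rousseeuw 1994) nevertheless assumes a smooth unimodal density. This raises two questions. Which estimators of this kind work at *every* error distribution? And do they obey a bound of the Hodges–Lehmann type?

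In Section 2 we show that symmetry of the differences is not enough. What is needed for a $\rho$-function to work with all tuning constants is that $1-\rho$ be positive definite. Both of the main estimators of CRH can be inconsistent at their 50% breakdown tuning, and so can the least trimmed differences (LTD) estimator of Stromberg, Hössjer, and Hawkins (2000). One estimator that always works is the trimmed sum of absolute differences, which CRH mention briefly as their Equation (27).

Sections 3 and 4 study that estimator and two relatives. We obtain the root-$n$ rate with no condition on the errors, and lower bounds on the efficiency. For the two-stage estimator the bound is sharp and equals that of Wilcoxon scores.

The sufficiency half of our characterization uses a Fourier argument, which Fan, Hu, Wu, and Zhou (2016) applied to minimum error entropy regression. We have not found the converse, the counterexamples, or the efficiency bounds in the literature.

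## 2. FISHER CONSISTENCY

The observations are iid and follow the model
$$y_i=\beta_0^tu_i+\alpha+e_i,\qquad i=1,\dots,n,$$
where $u_i\in\mathbb R^{p-1}$ and $n>p\ge2$. The error $e_i$ is independent of $u_i$ and has an arbitrary distribution $F$. Put $D=e_1-e_2$ and $V=u_1-u_2$. We use two conditions:

**(G)** $E|u|^2<\infty$, and every affine hyperplane has probability zero under the law of $u$. We write $\Sigma=\operatorname{cov}(u)$.

**(R)** The function $\rho$ is even, nondecreasing on $[0,\infty)$, and continuous at 0, and has finitely many discontinuities. Also $\rho(0)=0$, and $\rho=1$ outside a bounded interval.

Let $r_i=y_i-\beta^tu_i$, $N=\binom n2$, $h=[(n+p+1)/2]$, and $m=\binom h2$. A GS-estimator minimizes
$$s_n(\beta)=\sup\Big\{s>0:\ N^{-1}\sum_{i<j}\rho\Big(\frac{r_i-r_j}{s}\Big)\ge k_n\Big\},\tag{1}$$
where $k_n\to k\in(0,1)$ and $\sup\emptyset=0$. The maximal breakdown point is obtained with $k_n=1-(m-1)/N$, so that $k=3/4$.

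Let $d_1\le\dots\le d_N$ be the ordered values of $|r_i-r_j|$. The LQD minimizes $Q_n(\beta)=d_m$, and is the GS-estimator with a step function $\rho$. We also consider the minimizers of the trimmed sums
$$L_{n,a}(\beta)=N^{-1}\sum_{l=1}^m d_l^{\,a},\qquad a>0.\tag{2}$$
The choice $a=2$ gives the LTD. The choice $a=1$ gives estimator (27) of CRH, which we call the least trimmed absolute differences (LTAD) estimator.

The population objectives $s(\beta)$ and $L_a(\beta)$ use the law of $r_1-r_2$ in place of the empirical law of the differences, with $k$ for $k_n$ and $1/4$ for $m/N$.

**Definition.** An estimator is *Fisher consistent* at $F$ if $\beta_0$ is the only minimizer of its population objective. It *fails* at $F$ if $\beta_0$ is not a minimizer and, with probability tending to 1, some fixed neighborhood of $\beta_0$ contains no minimizer of the sample objective.

**Theorem 1.** *Assume (G) and (R).*

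*(a) If $1-\rho$ is positive definite, then for every $k\in(0,1)$ the GS-estimator is Fisher consistent at every $F$.*

*(b) Otherwise there is a $k_0<1$ such that, for every $k\in(k_0,1)$, the GS-estimator fails at some $F$ with a smooth positive density.*

*(c) One can take $k_0=0$ if $\rho$ has a jump, and $k_0=2/3$ for the biweight $\rho(x)=1-(1-x^2)_+^3$. In both cases $F$ can be a finite normal mixture. In particular, the LQD and the 50% breakdown biweight GS-estimator fail at such mixtures.*

For trimmed sums there is an exact threshold at the 50% breakdown tuning.

**Theorem 2.** *Assume (G). If $a\le1$, the minimizer of (2) is Fisher consistent at every $F$. If $a>1$, it fails at some finite normal mixture.*

*Remark 1.* The failure of the LQD has a simple cause. Suppose that an unrecorded factor gives the errors two sharp modes. The differences between the two groups may then lie just outside the window $[-s,s]$. A wrong slope blurs them and moves nearly half of them inside, at almost no cost to the differences within groups.

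*Remark 2.* This effect is created by taking differences. For an ordinary S-estimator with intercept, conditioning on $u$ shows that $\inf_\alpha E\rho((y-\beta^tu-\alpha)/s)$ is smallest at $\beta_0$, whatever $F$ is. Ties can occur there, but a wrong slope is never strictly better.

## 3. BREAKDOWN POINT AND MAXBIAS

From now on we study three estimators, all built from the positive definite triangle $K_0(x)=(1-|x|)_+$.

The first is the LTAD. The second is the *triangular GS-estimator* (TGS), given by $\rho_0(x)=\min(|x|,1)$ and $k_n=1-(m-1)/N$. Denote its minimal scale by $\hat s$.

The third follows the two-stage scheme of Yohai (1987). For $c>1$, the *tapered Wilcoxon estimator* TW($c$) minimizes
$$\sum_{i<j}\rho_c\Big(\frac{r_i-r_j}{\hat s}\Big),\qquad \rho_c(x)=\frac{2}{5c^2}\int_{2c}^{3c}\min(|x|,v)\,dv.\tag{3}$$
If $\hat s=0$, it is defined to be the TGS. Its score is proportional to $\operatorname{sign}(x)$ for $|x|\le2c$ and descends linearly to zero at $|x|=3c$.

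As in CRH, the differences of the $u_i$ are in *general position* if no $\binom p2$ of them lie in a hyperplane through the origin.

**Theorem 3.** *If the differences of the $u_i$ are in general position, then the LTAD, TGS, and TW($c$) estimators exist and have the maximal breakdown point $([(n-p)/2]+1)/n$.*

A high breakdown point alone is a weak guarantee, since even an estimator that is essentially LS can have one (Oldford 1983). We therefore also bound the bias. Let $P_0$ be the model distribution of $(u,y)$, and let $s(P)$ be the infimum over $\beta$ of the TGS scale functional at a distribution $P$.

**Theorem 4.** *Let $u$ be Gaussian with nonsingular $\Sigma$, and let $F$ be arbitrary. Let $P=(1-\varepsilon)P_0+\varepsilon P^*$, with $\varepsilon<1/2$ and $P^*$ arbitrary. Any value $\beta$ of the TGS or TW($c$) functional at $P$ satisfies*
$$|\Sigma^{1/2}(\beta-\beta_0)|\le\frac{\sqrt{24}\,\kappa}{\pi}\,\big\{(1-2\varepsilon)^{-4}-1\big\}^{1/2}\,s(P),$$
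*where $\kappa=1$ for the TGS and $\kappa=38c/15$ for TW($c$). The scale $s(P)$ is bounded by a finite constant depending only on $F$ and $\varepsilon$, and $s(P)\le 4E|D|/\{3(1-2\varepsilon)\}$.*

Thus the maxbias is $O(\sqrt\varepsilon)$ as $\varepsilon\to0$, uniformly over the dimension and over all error distributions with a given variance.

## 4. INFLUENCE FUNCTION AND EFFICIENCY

For continuous $F$, define $s_0$ by $EK_0(D/s_0)=1/4$, and let $q$ be any solution of $P(|D|\le q)=1/4$. To each estimator we attach a probability measure $\mu$. It is the point mass at $q$ for the LTAD, the point mass at $s_0$ for the TGS, and the uniform distribution on $[2cs_0,3cs_0]$ for TW($c$). If $F$ has a square-integrable density $f$, put
$$\psi(x)=\operatorname{sign}(x)\,\mu((|x|,\infty)),\qquad\bar\psi(y)=E\psi(y-e),$$
$$A=E\bar\psi(e)^2,\qquad B=\iint\{f(y+s)-f(y)\}^2\,dy\,\mu(ds).\tag{4}$$
Note that $B>0$, because a density cannot be periodic.

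**Theorem 5.** *Assume (G), and let $\hat\beta$ be the LTAD, TGS, or TW($c$) estimator.*

*(a) For every $F$, $\hat\beta-\beta_0=O_P(n^{-1/2})$.*

*(b) If $F$ has an atom, then $P(\hat\beta=\beta_0)\to1$. If $F$ has no density, then $\hat\beta-\beta_0=o_P(n^{-1/2})$. For TW($c$), the latter holds whenever $F$ has no square-integrable density.*

*(c) If $F$ has a square-integrable density, then*
$$\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\bar\psi(e_i)}{B}\,\Sigma^{-1}(u_i-Eu)+o_P(1).$$
*Hence $\hat\beta$ is asymptotically normal with covariance matrix $(A/B^2)\Sigma^{-1}$.*

Superefficiency at discontinuous errors is known for the Theil–Sen slope (Peng, Wang, and Wang 2008). If $F$ has variance $\sigma^2<\infty$, the efficiency relative to LS is $\operatorname{eff}(F)=\sigma^2B^2/A$ in case (c), and we regard it as infinite in case (b).

**Theorem 6.** *Let $F$ have a square-integrable density. If its variance is finite, then the LTAD and TGS estimators satisfy*
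$$\operatorname{eff}(F)\ge\frac{16}{25}\Big(\frac{108}{125}-\frac1{16}\Big)=0.51296.$$
*Whether or not the variance is finite, the TGS satisfies $A/B^2\le(25/12)\,s_0^2$.*

The last bound gives asymptotically conservative standard errors from $\hat s$, without density estimation.

**Theorem 7.** *(a) At every square-integrable density, the efficiency of TW($c$) relative to Wilcoxon scores is at least $(1-1/c)^2$. That is,*
$$A/B^2\le(1-1/c)^{-2}\Big\{12\Big(\int f^2\Big)^2\Big\}^{-1}.$$

*(b) If $c\ge3$, then the infimum of $\operatorname{eff}(F)$ for TW($c$) over all $F$ with finite positive variance equals $108/125$. It is attained at the parabolic density.*

So the maximal breakdown point costs nothing in worst-case efficiency, although the score is cut off at a fixed multiple of a robust scale. The reason is that errors large enough to reach the taper harm LS more than they harm TW($c$). Table 1 compares the estimators.

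*Table 1. Efficiencies Relative to LS at 50% Breakdown*

| Estimator | Consistent at every $F$ | Gaussian | Worst case |
|---|---|---|---|
| LQD | no | 67.1% | fails |
| Biweight GS | no | 68.4% | fails |
| LTAD | yes | 66.0% | at least 51.2% |
| TGS | yes | about 69% | at least 51.2% |
| TW(3) | yes | 95.5% | 86.4% |

NOTE: The worst case is over square-integrable densities with finite variance. The first three Gaussian values are from CRH, and the others are numerical evaluations of (4).

## 5. OUTLOOK

The new objectives are cheap to evaluate. The functions $\rho_0$ and $\rho_c$ are piecewise quadratic, so for a given scale the sums in (1) and (3) take $O(n)$ operations once the residuals are sorted. The LTAD objective follows from $Q_n$ and one such sum, by (A.5) below.

Several points remain open. We do not claim that the constant in Theorem 6 is sharp; for the LTAD the infimum lies between 51.2% and 66.1%. At densities that are not square integrable, we have only the root-$n$ rate for the LTAD and TGS. Theorem 1 characterizes the $\rho$-functions that work for all $k$, but it does not give the smallest $k_0$ for a given continuous $\rho$. Finally, independence of errors and carriers is used throughout.

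## APPENDIX: PROOFS

By equivariance we take $\beta_0=0$. We write $K=1-\rho$ and $T=\beta^tV$, so that $r_1-r_2=D-T$. Under (G), $T$ is symmetric and has no atoms when $\beta\ne0$. Let $\varphi$ be the characteristic function of $F$, let $\hat K(\omega)=\int K(x)e^{i\omega x}dx$, and let $U_n$ denote the average over the $N$ pairs. We use the following standard fact.

**(U)** Consider a family of symmetric kernels $\xi$ with a square-integrable envelope, which is semialgebraic jointly in $(D,V)$ and a finite-dimensional parameter. Then $\sup|U_n\xi-E\xi|=O_P(n^{-1/2})$. Over subfamilies on which $\sup E\xi^2\to0$, the supremum is $o_P(n^{-1/2})$.

Indeed, such a family is a VC-subgraph class, so for iid averages both statements hold in mean (van der Vaart and Wellner 1996, Theorems 2.5.2, 2.6.7, and 2.14.1 and Corollary 2.3.12). They pass to $U_n$ by Jensen's inequality, because $U_n$ is an average over permutations of means of $[n/2]$ iid terms.

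In particular, the empirical distribution function of the $|r_i-r_j|$ converges to $G_\beta(x)=P(|D-T|\le x)$ uniformly in $(\beta,x)$. Since $K$ is a mixture of indicators of symmetric intervals, $U_nK((D-T)/s)$ also converges uniformly in $(\beta,s)$.

To prove Theorems 1 and 2 we need two lemmas.

**Lemma 1.** *If $\rho$ satisfies (R) and $K$ is positive definite, then $EK((D-T)/s)<EK(D/s)$ for all $s>0$ and $\beta\neq0$.*

*Proof.* A positive definite function that is continuous at 0 is continuous everywhere. As $K$ is integrable, $\hat K$ is nonnegative and integrable. By Fourier inversion,
$$EK\Big(\frac{D-T}s\Big)=\frac s{2\pi}\int\hat K(s\omega)\,|\varphi(\omega)|^2\,E\cos(\omega T)\,d\omega.\tag{A.1}$$
Now $E\cos(\omega T)<1$ for $\omega\ne0$, and $\hat K(s\omega)|\varphi(\omega)|^2>0$ near 0. ∎

**Lemma 2.** *Let $F_0$ have a smooth density, and let $D_0$ be the difference of two independent draws from $F_0$. Suppose that for some $\beta_1$,*
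$$\lambda_0:=EK(D_0)<EK(D_0-\beta_1^tV)=:\lambda_1.$$
*Then for every $k\in(1-\lambda_1,1)$ the GS-estimator fails at $F=\theta F_0+(1-\theta)N(0,\tau^2)$, for suitable $\theta\in(0,1)$ and $\tau$.*

*Proof.* Choose $\theta\in(0,1)$ with $\theta^2\lambda_0<1-k<\theta^2\lambda_1$. Pairs involving the normal component contribute $O(1/\tau)$ to the expectation of $K$. So for large $\tau$,
$$EK(D)<1-k<EK(D-\beta_1^tV).$$
As $D$ has a density, $EK((D-T)/s)$ is continuous in $(\beta,s)$. Hence there are $\delta>0$ and $s_1<1$ with
$$\sup_{|\beta|\le\delta}EK(D-\beta^tV)<1-k<EK\big((D-\beta_1^tV)/s_1\big).$$
Thus $s(\beta)\ge1$ for $|\beta|\le\delta$, whereas $s(\beta_1)\le s_1$. By uniform convergence, the same holds for $s_n$ with probability tending to 1. ∎

### Proof of Theorem 1

(a) Let $\beta\ne0$. If $s(0)=0$, then $s(\beta)>0$ because $D-T$ has no atom. If $s=s(0)>0$, then $EK(D/s)\le1-k$ by continuity, so $EK((D-T)/s)<1-k$ by Lemma 1. This persists for slightly larger $s$, and so $s(\beta)>s(0)$.

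(b) There is an $\omega_0\neq0$ with $\hat K(\omega_0)<0$. Otherwise $\hat K$ would be nonnegative and, $K$ being bounded, integrable. Then $K$ would equal a continuous positive definite function almost everywhere, and by monotonicity everywhere.

Let $F_0$ have density proportional to $(1+\cos\omega_0y)\exp(-y^2/2v^2)$, and let $g_v$ be the density of $D_0$. As $v\to\infty$,
$$2\sqrt\pi\,v\,g_v(x)\to1+\tfrac12\cos\omega_0x$$
pointwise and boundedly. Therefore, for any $\beta\ne0$,
$$2\sqrt\pi\,v\,\{EK(D_0-T)-EK(D_0)\}\to\tfrac12\hat K(\omega_0)\{E\cos(\omega_0T)-1\}>0.$$
Fix a large $v$ and apply Lemma 2.

(c) Let $\beta$ be $t$ times a fixed unit vector, with $t\downarrow0$. Suppose that $K(x_0-)>K(x_0+)$ for some $x_0>0$. Let $F_0$ put mass $1-\eta$ at 0 and mass $\eta$ at $x_0+t^2$. Then $EK(D_0)\ge1-2\eta$. Since $T/t$ is symmetric without atoms,
$$EK(D_0-T)-EK(D_0)\to\eta(1-\eta)\{K(x_0-)-K(x_0+)\}>0.$$

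For the biweight, $K''(x)=-6(1-x^2)_+(1-5x^2)$ is bounded and continuous. Let $F_0$ be uniform on three points with spacing $\sqrt{3/5}$. Then $EK(D_0)>1/3$ and
$$EK''(D_0)=-6\Big(\frac13-\frac49\cdot\frac45\Big)=\frac2{15}.$$
Hence $EK(D_0-T)-EK(D_0)=ET^2/15+o(t^2)$, which is positive for small $t$.

In both cases, fix a small $t$. Then $K$ is almost surely continuous at $D_0$ and at $D_0-T$. Convolving $F_0$ with a narrow normal distribution therefore changes both expectations arbitrarily little, and Lemma 2 applies. In the first case $\eta$ is arbitrary, which gives $k_0=0$. ∎

### Proof of Theorem 2

We have
$$L_a(\beta)=\int_0^\infty\{\tfrac14-G_\beta(x)\}_+\,a x^{a-1}dx.\tag{A.2}$$
Thus $L_a(\beta)\ge s^a/4-E(s^a-|D-T|^a)_+$ for all $s\geq 0$, with equality when $s$ is a first quartile of $|D-T|$.

Let $a\le1$ and $\beta\ne0$, and let $s$ be a first quartile of $|D|$. If $s=0$, then $L_a(0)=0<L_a(\beta)$. If $s>0$, note that $(1-|x|^a)_+$ is convex on $[0,\infty)$, hence positive definite by Pólya's criterion. Lemma 1 then gives $L_a(\beta)>L_a(0)$.

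Now let $a>1$, and let $F$ be uniform on $\{1,\dots,5\}$. Then $P(D=0)=1/5$, $P(|D|=1)=8/25$, and $L_a(0)=1/20$. We have $L_a(\beta)\le E[\chi|D-T|^a]$ whenever $0\le\chi\le1$ and $E\chi=1/4$. Let $\beta$ be $t$ times a fixed unit vector, and take
$$\chi=I(|T|\le1)\{I(D=0)+\gamma I(|D|=1,\ DT>0)\}.$$
The constraint $E\chi=1/4$ gives $\gamma=5/16+O(t^2)$. As $t\downarrow0$,
$$L_a(\beta)\le\tfrac15E|T|^{\min(a,2)}+\tfrac{4\gamma}{25}E(1-|T|)_+^a=\tfrac1{20}-\tfrac a{20}E|T|+o(t).$$
So $L_a(\beta)<L_a(0)$ for small $t$.

By (A.2), $L_a$ is continuous in $\beta$ and weakly continuous in $F$. The inequality therefore survives convolving $F$ with a narrow normal distribution. The sample version of (A.2) shows that $L_{n,a}\to L_a$ in probability, uniformly on bounded sets. Hence the estimator fails. ∎

### Proof of Theorem 3

Consider all samples in which $\nu\le[(n-p)/2]$ points have been replaced. Over these samples $Q_n(0)$ is bounded, because $n-\nu\ge h$. Moreover, $Q_n(\beta)\to\infty$ uniformly as $|\beta|\to\infty$.

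The second fact is the content of the proof of Theorem 2 of CRH, and we recall the argument. Suppose that $Q_n$ stays bounded along a sequence of samples and slopes with $|\beta|\to\infty$. Pass to a subsequence on which the replaced indices are fixed, $\beta/|\beta|$ converges, and each $|r_i-r_j|$ is bounded or tends to infinity. Boundedness is an equivalence relation on the indices. By general position, fewer than $\binom p2$ pairs of original points are equivalent, so each class has at most $p-1$ original points. The number of equivalent pairs is then less than
$$\binom p2+\nu p+\binom\nu2=\binom{\nu+p}2\le m,$$
a contradiction.

It now suffices to show that each estimator satisfies $Q_n(\hat\beta)\le CQ_n(0)$, with $C$ not depending on the data. For the LTAD and TGS this follows from $Q_n\le NL_{n,1}\le mQ_n$ and $Q_n\le s_n\le mQ_n$.

For TW($c$), let $\hat s>0$ and $K_c=1-\rho_c$. Then $K_c(x)\ge K_0(x/2c)\ge K_0(x)$, and the last inequality is strict for $0<|x|\le1$. At the TGS fit we have $0<Q_n\le\hat s$, so
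$$\sum_{i<j}K_c\big((r_i-r_j)/\hat s\big)>\sum_{i<j}K_0\big((r_i-r_j)/\hat s\big)=m-1.$$
Any $\beta$ that does at least as well in (3) therefore has $m$ differences below $3c\hat s$. Thus $Q_n(\beta)\le3c\hat s\le3cmQ_n(0)$.

Existence of the TGS is part of Theorem 3 of CRH. The other two objectives are continuous, and the bounds above confine their minimization to a compact set. The matching upper bound on the breakdown point holds for all regression equivariant estimators (see CRH, Theorem 2). ∎

### Proof of Theorem 4

Take $\Sigma=I$ and put $s=s(P)$. If $s=0$, then at the solution $r_1=r_2$ has probability at least $1/4$. For $\beta\neq0$ this probability is at most $\varepsilon^2<1/4$, so $\beta=0$.

Let $s>0$. Since $s$ is at most the scale at $\beta=0$, we have $(1-\varepsilon)^2EK_0(D/s)\le1/4$. This bounds $s$, because $(1-\varepsilon)^2>1/4$. Inserting $EK_0(D/s)\ge1-E|D|/s$ gives
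$$s\le\frac{4(1-\varepsilon)^2E|D|}{(1-2\varepsilon)(3-2\varepsilon)}\le\frac{4E|D|}{3(1-2\varepsilon)}.$$

Let $K$ be $K_0$ or $K_c$. Both are mixtures of triangles, hence positive definite, and $\int K=\kappa$. So $\|H\|^2=\iint K((x-x')/s)\,dH(x)\,dH(x')$ defines a seminorm on finite signed measures. At the solution $\beta$, the residual distribution has seminorm at least $1/2$, and at least the seminorm at slope 0. (For TW($c$), the first claim follows from $K_c(x)\ge K_0(x/2)$, using a slope whose scale is below $2s$.)

Let $x$ be the seminorm of the law of $e-\beta^tu$. The triangle inequality and $0\le K\le1$ give
$$(1-\varepsilon)x+\varepsilon\ge\max\{\tfrac12,\ (1-\varepsilon)\|F\|\}.\tag{A.3}$$

By (A.1), $x^2$ is the integral of $\exp(-\omega^2|\beta|^2)$ against a weight that lies in $[0,\kappa s/2\pi]$ and has total mass $\|F\|^2$. This integral is largest when the weight is packed around 0. With $z=\pi|\beta|\,\|F\|^2/(\kappa s)$, we get
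$$\frac{x^2}{\|F\|^2}\le\int_0^1e^{-z^2t^2}dt\le\int_0^1\big(1+\tfrac23z^2t^2\big)^{-3/2}dt=\big(1+\tfrac23z^2\big)^{-1/2}.$$
This is a form of the Rényi entropy power inequality (compare Bobkov and Chistyakov 2015). Combining it with (A.3),
$$\frac{2\pi^2|\beta|^2}{3\kappa^2s^2}\le x^{-4}-\|F\|^{-4}\le x^{-4}-\Big(x+\frac{\varepsilon}{1-\varepsilon}\Big)^{-4}.$$
The right side decreases in $x$, and $x\ge(1-2\varepsilon)/(2-2\varepsilon)$ by (A.3). So it is at most $16\{(1-2\varepsilon)^{-4}-1\}$. ∎

### Proof of Theorem 5

Define
$$\Delta_n(\beta,s)=U_n\{\min(|D-T|,s)-\min(|D|,s)\},\qquad\Delta=E\Delta_n,$$
and put $w_s(y)=F(y+s)-F(y)$. The quantity $(s-|x-x'|)_+$ is the length of the set of $y$ for which $(y,y+s]$ contains both $x$ and $x'$. Hence $E(s-|D-t|)_+=\int w_s(y+t)w_s(y)\,dy$. It follows that $\Delta(\beta,s)=\frac12ER(s,T)$, where
$$R(s,t)=\int\{w_s(y+t)-w_s(y)\}^2dy=\frac8\pi\int|\varphi(\omega)|^2\,\frac{\sin^2(s\omega/2)\sin^2(t\omega/2)}{\omega^2}\,d\omega.\tag{A.4}$$
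Put $B(s)=(2/\pi)\int|\varphi|^2\sin^2(s\omega/2)\,d\omega\in(0,\infty]$. If $f\in L^2$, then $D$ has a continuous density $g\le g(0)=\int f^2$, and
$$B(s)=\int\{f(y+s)-f(y)\}^2dy=2g(0)-2g(s).$$

**Lemma 3.** *(i) For each compact $J\subset(0,\infty)$ there is a $\gamma>0$ with $\Delta(\beta,s)\ge\gamma\min(|\beta|^2,1)$ for all $\beta$ and all $s\in J$.*

*(ii) If $F$ has an atom, there is a $\gamma>0$ with $\Delta(\beta,s)\ge\gamma\min(|\beta|,s)$ for all $\beta$ and all $s>0$.*

*(iii) As $\beta\to0$ and $s'\to s$, $\liminf\Delta(\beta,s')/\beta^t\Sigma\beta\ge B(s)$. If $f\in L^2$, then $\Delta(\beta,s)/\beta^t\Sigma\beta\to B(s)$ uniformly in $s$.*

*Proof.* (i) Choose $\eta>0$ with $\eta\max J\le\pi$ and $|\varphi|^2\ge1/2$ on $[0,\eta]$. By (A.4), $R(s,t)$ is at least a positive constant times $\int_0^\eta\sin^2(t\omega/2)\,d\omega$, and hence at least a positive constant times $\min(t^2,1)$. With $\theta=\beta/|\beta|$,
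$$\min(T^2,1)\ge\min(|\beta|^2,1)\min((\theta^tV)^2,1).$$
The expectation of the last factor is bounded away from 0 on the unit sphere, by (G) and compactness.

(ii) Let $F$ have mass $a$ at $x_0$, and let $0<t\le s$. By the symmetry of (A.4), $R(s,t)=\int\{w_t(y+s)-w_t(y)\}^2dy$. For $y\in[x_0-t,x_0)$ we have $w_t(y)\ge a$ and $\sum_{j\ge0}w_t(y+js)\le1$. So $w_t(y+js)\le a/2$ for some $j\le2/a$. By Cauchy–Schwarz,
$$\sum_{i\ge0}\{w_t(y+(i+1)s)-w_t(y+is)\}^2\ge a^3/8.$$
The translates of $[x_0-t,x_0)$ by multiples of $s$ are disjoint, so integration over $y$ gives $R(s,t)\ge a^3t/8$. By symmetry, $R(s,t)\ge a^3\min(s,|t|)/8$ for all $s>0$ and all $t$. Conclude as in (i).

(iii) For $\omega\neq0$, the ratio $E\sin^2(\omega T/2)/(\omega^2\beta^t\Sigma\beta)$ is at most $1/2$ and tends to $1/2$ as $\beta\to0$. Apply Fatou's lemma to (A.4), or dominated convergence when $\varphi\in L^2$. ∎

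*Step 1: A basic inequality.* The kernel of $\Delta_n(\beta,s)$ is at most $\min(|\beta|,s)(1+|V|)$ in absolute value. By (U),
$$Y_n:=\sup_{\beta\ne0,\,s>0}\frac{|\Delta_n(\beta,s)-\Delta(\beta,s)|}{\min(|\beta|,s)}=O_P(n^{-1/2}).$$
When $\hat s>0$, the TGS and TW($c$) minimize $\int\Delta_n(\beta,s)\,\mu_n(ds)$, where $\mu_n$ is $\mu$ with $\hat s$ in place of $s_0$. For the TGS this holds because $U_n\rho_0((D-T)/\hat s)\ge k_n$ for all $\beta$, with equality at $\hat\beta$.

For the LTAD we use
$$L_{n,1}(\beta)=\max_{s\ge0}\{U_n\min(|D-T|,s)-(1-m/N)s\},\tag{A.5}$$
where the maximum is attained at $s=Q_n(\beta)$. This yields
$$\Delta_n(\beta,Q_n(0))\le L_{n,1}(\beta)-L_{n,1}(0)\le\Delta_n(\beta,Q_n(\beta)).\tag{A.6}$$
Here we let $\mu_n$ be the point mass at $Q_n(0)$. In all three cases $\int\Delta_n(\hat\beta,s)\,\mu_n(ds)\le0$, and so
$$\int\Delta(\hat\beta,s)\,\mu_n(ds)\le Y_n\int\min(|\hat\beta|,s)\,\mu_n(ds).\tag{A.7}$$

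*Step 2: $F$ has an atom.* By Lemma 3(ii) and (A.7), $Y_n<\gamma$ forces $\hat\beta=0$, unless $\mu_n$ is concentrated at 0. In that case $Q_n(\hat\beta)=0$, so $U_nI(D=\hat\beta^tV)\ge m/N$. But $\sup_{\beta\ne0}U_nI(D=\beta^tV)\to0$ by (U) and (G). Hence $P(\hat\beta=0)\to1$.

*Step 3: $F$ is continuous.* The function $EK_0(D/s)$ increases continuously and strictly from 0 to 1. By Lemma 1 it equals $\max_\beta EK_0((D-T)/s)$. Uniform convergence then gives $\hat s\to s_0$ in probability.

The set $\mathcal Q$ of first quartiles of $|D|$ is a compact interval in $(0,\infty)$. For any $\delta_n\to0$, the distance from $Q_n(\beta)$ to $\mathcal Q$ tends to 0 in probability, uniformly in $|\beta|\le\delta_n$.

So with probability tending to 1, $\mu_n$ is carried by a fixed compact $J\subset(0,\infty)$. By Lemma 3(i) and (A.7),
$$\gamma\min(|\hat\beta|^2,1)\le Y_n\min(|\hat\beta|,\max J).$$
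Together with Step 2, this proves (a).

If $B(s)<\infty$, the signed measure $dw_s$ has a square-integrable Fourier transform and is absolutely continuous. The singular part of $F$ is then invariant under a shift by $s$, and so vanishes. Thus $B\equiv\infty$ on $(0,\infty)$ when $F$ has no density. By Lemma 3(iii) and compactness, $\inf_{s\in J}\Delta(\beta,s)/|\beta|^2\to\infty$ as $\beta\to0$. Now (A.7) gives $\hat\beta=o_P(n^{-1/2})$.

For TW($c$), $\int\sin^2(s\omega/2)\,\mu(ds)\to1/2$ as $|\omega|\to\infty$, so $\int B(s)\,\mu(ds)=\infty$ whenever $\varphi\notin L^2$. By Lemma 3(iii) and Fatou's lemma, $|\beta|^{-2}\int_{2c}^{3c}\Delta(\beta,vs)\,dv\to\infty$ as $(\beta,s)\to(0,s_0)$. Again (A.7) applies, which completes (b).

*Step 4: $f\in L^2$.* Put $\psi_s(x)=\operatorname{sign}(x)I(|x|<s)$ and $W_n(s)=\frac12\sqrt n\,U_n\{V\psi_s(D)\}$, which has mean 0. The kernel
$$|\beta|^{-1}\{\min(|D-T|,s)-\min(|D|,s)+T\psi_s(D)\}$$
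is bounded by $2|V|$, and vanishes unless $D$ is within $|T|$ of $0$ or $\pm s$. Its second moment is at most $4E\{|V|^2\min(1,6g(0)|\beta||V|)\}$, which tends to 0 with $\beta$. By (U) and Lemma 3(iii),
$$n\Delta_n(b/\sqrt n,s)=B(s)\,b^t\Sigma b-2b^tW_n(s)+o_P(1),$$
uniformly in $s\in J$ and in bounded $b$.

Also by (U), $W_n(s)-W_n(s')=o_P(1)$ uniformly over $|G_0(s)-G_0(s')|\le\eta_n$, for any $\eta_n\to0$. The function $B(s)$ is continuous. It is constant on $\mathcal Q$, because $g$ vanishes on $\mathcal Q$ if that interval has more than one point.

By Step 3 we may therefore replace $\hat s$ by $s_0$, and both quartiles in (A.6) by $q$. So each $\sqrt n\hat\beta$ minimizes a process equal to
$$B\,b^t\Sigma b-2b^tW_n+o_P(1),\qquad W_n=\tfrac12\sqrt n\,U_n\{V\psi(D)\},$$
uniformly on bounded sets. By (a), it follows that $\sqrt n\hat\beta=B^{-1}\Sigma^{-1}W_n+o_P(1)$. Hoeffding's projection gives $W_n=n^{-1/2}\sum_i(u_i-Eu)\bar\psi(e_i)+o_P(1)$, which proves (c). ∎

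### Proof of Theorem 6

We first record the inequality of Hodges and Lehmann (1956), keeping a remainder term. Let $f$ have mean 0 and variance 1, and let $f_*(y)=\frac3{4\sqrt5}(1-y^2/5)_+$ be the parabolic density. Expanding $\int(f-f_*)^2\ge0$ gives
$$\int f^2\ge\frac3{5\sqrt5}+\frac{3\tau}{2\sqrt5},\qquad\tau=\int(y^2/5-1)_+f(y)\,dy.\tag{A.8}$$

Now rescale the errors so that $\mu$ is the point mass at 1, and write $w=w_1$. This is the density of $e$ minus an independent uniform variable on $(0,1)$, so its variance is $\sigma^2+1/12$. It is absolutely continuous and tends to 0 at $\pm\infty$. Put $\ell=\max w$ and
$$M=\int w^2=EK_0(D).$$
Then $M=1/4$ for the TGS, and $M\le P(|D|\le1)=1/4$ for the LTAD.

We have $B=\int w'^2$ and $\bar\psi(y)=w(y-1)-w(y)$. By Cauchy–Schwarz and Fubini,
$$A\le\int f(y)\int_{y-1}^yw'(x)^2\,dx\,dy=\int w'^2w=:A_1.$$
Since $w$ rises from 0 to $\ell$ and returns to 0, a second use of Cauchy–Schwarz gives
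$$(\ell B-A_1)(\ell-M)=\int w'^2(\ell-w)\int w(\ell-w)\ge\Big\{2\int_0^\ell(\ell-t)\sqrt t\,dt\Big\}^2=\frac{64}{225}\ell^5.$$
The arithmetic–geometric mean inequality gives $\ell^2B^2\ge4A_1(\ell B-A_1)$ and $M^2(\ell-M)\le4\ell^3/27$. Therefore
$$\frac{B^2}{A}\ge\frac{4(\ell B-A_1)}{\ell^2}\ge\frac{256}{225}\,\frac{\ell^3}{\ell-M}\ge\frac{192}{25}M^2.$$
With $M=1/4$ this is the last claim of the theorem.

Applying (A.8) to the standardized version of $w$ gives $M^2(\sigma^2+1/12)\ge9/125$. Hence
$$\operatorname{eff}(F)\ge\frac{192}{25}\Big(\frac9{125}-\frac{M^2}{12}\Big)=\frac{16}{25}\Big(\frac{108}{125}-M^2\Big),$$
and $M\le1/4$ completes the proof. ∎

### Proof of Theorem 7

By Theorem 5(b) we may assume that $f\in L^2$. We first show that $A\le1/3$. Put $Z_i=\bar\psi(e_i)$, with quantile function $z(t)$. As $\psi$ is odd and $|\psi|\le1$,
$$A=\tfrac12E\{\psi(D)(Z_1-Z_2)\}\le\tfrac12E|Z_1-Z_2|=\int_0^1(2t-1)z(t)\,dt\le\sqrt{A/3}.$$

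Next put $x=cs_0$ and $\delta=P(2x<|D|\le3x)$. Then
$$B=2g(0)-\delta/x,\qquad g(0)\ge c/(4x),\tag{A.9}$$
where the inequality follows from $1/4=EK_0(D/s_0)\le s_0g(0)$.

We also have $\delta\le1/2$. Indeed, join two of $n$ iid errors when their distance lies in $(2x,3x]$. This graph has no triangle, so by Mantel's theorem it has at most $n^2/4$ edges. Take expectations and let $n\to\infty$.

(a) By (A.9), $B\ge2g(0)(1-1/c)$. Together with $A\le1/3$, this is the claim.

(b) Standardize the errors to mean 0 and variance 1. As $A\le1/3$, it suffices to show that $B\ge6/(5\sqrt5)=0.5366\ldots$ Since $c\ge3$, (A.9) gives $B\ge(3/2-\delta)/x$. We distinguish three cases.

If $x\le1$, then $B\ge1$.

If $1<x\le2.6$, Chebyshev's inequality gives $\delta\le1/(2x^2)$. Then $B\ge3/(2x)-1/(2x^3)$. This bound decreases for $x\ge1$ and exceeds $0.548$ at $x=2.6$.

If $x>2.6$, note that $|D|>2x$ implies $e_1^2+e_2^2>2x^2$, and hence
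$$(e_1^2/5-1)_++(e_2^2/5-1)_+>2(x^2-5)/5.$$
By Markov's inequality, $\delta\le5\tau/(x^2-5)$. Now (A.8) and (A.9) give
$$B\ge\frac6{5\sqrt5}+\tau\Big\{\frac3{\sqrt5}-\frac5{x(x^2-5)}\Big\}.$$
The term in braces is at least $1.34-1.10>0$.

Finally, let $f=f_*$. Then $g(0)=3/(5\sqrt5)$, so $2x\ge5\sqrt5/2$ by (A.9). This exceeds $2\sqrt5$, the largest possible value of $|D|$. Thus $\psi(D)=\operatorname{sign}(D)$ almost surely, so that $A=1/3$ and $B=6/(5\sqrt5)$. The efficiency is then $108/125$. ∎
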